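# A Direct Convergence Proof for Benders Decomposition of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Luna, Sagastizábal and Solodov proposed a class of Benders methods for linearly constrained variational inequalities whose mapping is a product of two outer semicontinuous, possibly multi-valued, mappings. Their main theorem states that a convergence gap tends to zero when the iterates are bounded and the subproblems are monotone and suitably regularized. If, in addition, the subproblems are uniformly strongly monotone, with bounded regularization and equicontinuous inverse approximations, then cluster points are solutions. We give a short, self-contained proof of the whole theorem under its original hypotheses. No dual variational inequality is introduced. The gap vanishes because iterations with a large gap produce points that are far from one another, and cluster points are identified by a limit in one complementarity condition. The argument also bounds the number of iterations with a large gap, by a quantity exponential in the number of coupling variables and constraints.

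**Keywords** Variational inequalities · Benders decomposition · cutting planes · convergence analysis

**Mathematics Subject Classification (2010)** 90C33 · 65K10 · 49J53

## 1 Introduction

Many large problems become easy once some of their variables are frozen, and Benders decomposition [1] is a standard way to exploit this. The idea of our proof can already be seen on the linear program

$$\min_{x,z}\ \langle a,x\rangle+\langle q,z\rangle\quad\text{s.t.}\quad Ax+Bz\le d .$$

At iteration $k$, a *subproblem* minimizes $\langle a,x\rangle$ with $z$ frozen at $z^k$. If it is solvable, with multiplier $\mu^{k+1}$, its value is $\langle\mu^{k+1},Bz^k-d\rangle$. The *master program* that selected $z^k$ had estimated this value from below by $\max_{j\le k}\langle\mu^j,Bz^k-d\rangle$. The error of the estimate is therefore at most

$$\|Bz^k-d\|\,\|\mu^{k+1}-\mu^j\|\qquad\text{for every } j\le k. \tag{1}$$

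When $\{z^k\}$ is bounded, a large error thus forces the new multiplier away from all the earlier ones. When the multipliers are bounded too, this can happen only finitely often.

Such reasoning is classical for cutting-plane methods. It goes back to Kelley [6], and Mutapcic and Boyd [11] combine it with a volume comparison to count iterations. A recent relative, for Benders cuts in mixed-integer programming, is [2, Proposition 2]. We show that an estimate like (1) also governs the method of Luna, Sagastizábal and Solodov [10] for variational inequalities (VIs), although no objective function is available there.

For a set-valued mapping $T$ and a polyhedron $S=\{y: Cy\le b\}$, the problem $\mathrm{VI}(T,S)$ asks for $\bar y\in S$ and $\bar t\in T(\bar y)$ with $\langle\bar t,y-\bar y\rangle\ge0$ for all $y\in S$. Solving it *with Lagrange multiplier* $\lambda$ means satisfying the Karush–Kuhn–Tucker (KKT) conditions

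$$\bar t\in T(\bar y),\qquad \bar t+C^\top\lambda=0,\qquad 0\le\lambda\perp b-C\bar y\ge0, \tag{2}$$

where $\perp$ denotes orthogonality. These conditions do give a solution, because for $y\in S$,

$$\langle\bar t,y-\bar y\rangle=\langle\lambda,C\bar y-Cy\rangle=\langle\lambda,b-Cy\rangle\ge0. \tag{3}$$

Section 2 states the problem and compares our proof with earlier work. Sections 3 and 4 describe the subproblem and the master program. Section 5 contains the algorithm, the theorem and its proof, and Section 6 closes with comments on the hypotheses.

We use the following terminology. Norms are Euclidean, and $T^{-1}(t)=\{y:t\in T(y)\}$. The mapping $T$ is *monotone with modulus* $c\ge0$ if $\langle t-t',y-y'\rangle\ge c\|y-y'\|^2$ whenever $t\in T(y)$ and $t'\in T(y')$. The case $c=0$ is plain monotonicity, and mappings sharing a modulus $c>0$ are *uniformly strongly monotone*. Matrices $R_k$ are *uniformly positive definite* if $\langle R_ku,u\rangle\ge r\|u\|^2$ for some $r>0$ and all $k$ and $u$. *Outer semicontinuity* means that the graph is closed. Finally, $\{T_k\}$ is *equicontinuous on compact sets* if, given a compact $D$ and $\varepsilon>0$, there is $\delta>0$ such that the Hausdorff distance between $T_k(y)$ and $T_k(y')$ is below $\varepsilon$ for all $k$ and all $y,y'\in D$ with $\|y-y'\|<\delta$.

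## 2 Variational inequality framework and earlier analyses

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$, $G:\mathbb R^m\rightrightarrows\mathbb R^m$, $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $d\in\mathbb R^p$. The problem is

$$\mathrm{VI}\big(F(x)\times G(z),\ \{(x,z):Ax+Bz\le d\}\big), \tag{4}$$

where $z$ is the coupling variable. Neither $F$ nor $G$ is assumed monotone.

Benders decomposition was extended to VIs by Lawphongpanich and Hearn [8]. Fuller and Chung [4] obtained a Benders method by applying their Dantzig–Wolfe scheme [3] to a dual VI, and monitored it with a convergence gap. The method of [10] arises in the same way from the more general scheme of [9]. Related convergence analyses cover abstract column generation [7] and quasi-variational inequalities [5].

The only proof of [10, Theorem 1] known to us is the original one. Ours is simpler in three respects.

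First, it needs no duality. The original proof takes place in a dual VI. It relies on four propositions [10, Propositions 1–4] that match problem (4), the two parts of the subproblem, and the master program with dual counterparts, and then on a Lagrangian relaxation of the dual master. An appeal to the Dantzig–Wolfe theory of [9] would require the same correspondences. We neither use nor reprove them, and work only with the KKT conditions of the problems that the algorithm solves.

Second, the original treatment of the gap extracts a common convergent subsequence from nine vector sequences and takes an iterated limit. Here a direct estimate of type (1) replaces that step.

Third, the original proof shows that a limit is feasible for the dual VI, verifies the dual inequality, and transfers the conclusion back to (4). Here the KKT conditions of (4) are obtained directly as a limit.

Some ingredients are shared with [10]. The two inequalities on the gap in Proposition 2 have counterparts there, derived through the dual problems. The elementary boundedness argument and the way equicontinuity is used also come from that paper. All of them are proved below.

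## 3 Benders subproblem

We keep the notation of [10] and abbreviate $v=(w,\zeta,\mu)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^p$. The subscripts $M$ and $S$ mark outputs of the master program and of the subproblem.

At iteration $k$, the points $x_M^k$, $z_M^k$, $\theta_M^k$ and $v_M^k$ are available. One chooses symmetric positive semidefinite matrices $Q_k$, $R_k$, $P_k$ of orders $n$, $m$, $p$, and approximations $F_k$, $G_k$ such that

$$x_M^k\in F_k^{-1}(w_M^k)\subset F^{-1}(w_M^k),\qquad z_M^k\in G_k^{-1}(\zeta_M^k)\subset G^{-1}(\zeta_M^k). \tag{5}$$

The subproblem returns $x_S^{k+1}$, $z_S^{k+1}$ and $v_S^{k+1}$. Set

$$H_k=AQ_kA^\top+P_k,\qquad d^k=d-B(z_M^k+\theta_M^k),\qquad e^k=(e_w^k,e_\zeta^k,e_\mu^k)=v_S^{k+1}-v_M^k .$$

The first part of the subproblem, written in two equivalent forms in [10, (27), (31)], is to solve

$$\zeta_S^{k+1}\in G_k(z_S^{k+1}),\qquad z_S^{k+1}+R_ke_\zeta^k=z_M^k+\theta_M^k. \tag{6}$$

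The second part [10, (32)] is the VI in $(x,u)$ with mapping $F_k(x)\times\{H_ku\}$ and constraint $Ax\le d^k+H_k(u-\mu_M^k)$, solved with multiplier $\mu_S^{k+1}$. In its KKT conditions, the equation for $u$ reads $H_ku=H_k\mu_S^{k+1}$. Eliminating $u$ leaves

$$w_S^{k+1}=-A^\top\mu_S^{k+1}\in F_k(x_S^{k+1}), \tag{7}$$

$$0\le\mu_S^{k+1}\perp s^k\ge0,\qquad\text{where } s^k=d^k-Ax_S^{k+1}+H_ke_\mu^k. \tag{8}$$

For the constant approximation $F_k^{-1}\equiv\{x_M^k\}$, the method may solve the complementarity problem [10, (36)] instead. That problem is (8) with $x_S^{k+1}=x_M^k$, and $w_S^{k+1}$ is then defined by (7). So (6)–(8) hold for every variant.

The monotonicity hypotheses of the theorem concern the mapping [10, (24)],

$$\hat F_D^k(w,\zeta,\mu)=\begin{bmatrix}F_k^{-1}(w)+Q_k(w-w_M^k)\\ G_k^{-1}(\zeta)-z_M^k-\theta_M^k+R_k(\zeta-\zeta_M^k)\\ d^k+P_k(\mu-\mu_M^k)\end{bmatrix}.$$

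Relations (5)–(7) supply two points of its graph:

$$\begin{aligned}g^k&:=(x_M^k,\ -\theta_M^k,\ d^k)\in\hat F_D^k(v_M^k),\\ h^k&:=(x_S^{k+1}+Q_ke_w^k,\ 0,\ d^k+P_ke_\mu^k)\in\hat F_D^k(v_S^{k+1}).\end{aligned} \tag{9}$$

## 4 Benders master program

Let $v_S^0,\dots,v_S^k$ be given, with $w_S^j=-A^\top\mu_S^j$ and $\mu_S^j\ge0$. The master program [10, (51)] is the VI in $(x,z,\beta,\theta)\in\mathbb R^n\times\mathbb R^m\times\mathbb R\times\mathbb R^m$ with mapping $F(x)\times G(z)\times\{-1\}\times\{0\}$ and constraints

$$\beta\le\langle\mu_S^j,\,d-Ax-B(z+\theta)\rangle-\langle\zeta_S^j,\theta\rangle,\qquad j=0,\dots,k. \tag{10}$$

It returns a solution $(x_M^k,z_M^k,\beta_M^k,\theta_M^k)$, the associated values $w_M^k\in F(x_M^k)$ and $\zeta_M^k\in G(z_M^k)$, and multipliers $\alpha_0,\dots,\alpha_k\ge0$. One then sets $\mu_M^k=\sum_j\alpha_j\mu_S^j$.

**Proposition 1** *The output of the master program satisfies*

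$$w_M^k=-A^\top\mu_M^k,\qquad\zeta_M^k=-B^\top\mu_M^k,\qquad\mu_M^k\in\operatorname{conv}\{\mu_S^0,\dots,\mu_S^k\}\subset\mathbb R^p_+, \tag{11}$$

$$\langle g^k,v_M^k\rangle\le\langle g^k,v_S^j\rangle,\qquad j=0,\dots,k. \tag{12}$$

*Proof* The KKT equations for $x$, $z$, $\beta$ and $\theta$ are, respectively,

$$w_M^k=-A^\top\mu_M^k,\qquad\zeta_M^k=-B^\top\mu_M^k,\qquad\sum_j\alpha_j=1,\qquad\sum_j\alpha_j\zeta_S^j=-B^\top\mu_M^k .$$

They give (11) and $v_M^k=\sum_j\alpha_jv_S^j$. At the solution, (10) reads $\beta_M^k\le\langle g^k,v_S^j\rangle$, with equality whenever $\alpha_j>0$. Hence $\beta_M^k=\langle g^k,v_M^k\rangle$, and (12) follows. □

## 5 The algorithm and its convergence analysis

**Algorithm 1 (Benders decomposition for VIs [10, Algorithm 2])**

1. Take $\mu_M^0\ge0$ and put $v_S^0=v_M^0=(-A^\top\mu_M^0,-B^\top\mu_M^0,\mu_M^0)$. Take $x_M^0\in F^{-1}(w_M^0)$, $z_M^0\in G^{-1}(\zeta_M^0)$ and $\theta_M^0\in\mathbb R^m$. Let $k=0$.
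2. **Subproblem:** Select approximations and matrices as in Section 3, and compute $x_S^{k+1}$, $z_S^{k+1}$ and $v_S^{k+1}$.
3. **Master program:** From $v_S^0,\dots,v_S^{k+1}$, compute $x_M^{k+1}$, $z_M^{k+1}$, $\theta_M^{k+1}$ and $v_M^{k+1}$ as in Section 4.
4. Increase $k$ by one and return to Step 2.

Step 1 corrects evident misprints in the initialization in [10], in accordance with Sections 3.1 and 4 of that paper. It makes (11) and (12) true for $k=0$ as well. As in the original theorem, the existence of the iterates is taken as given.

The *convergence gap* [10, (52)] is

$$\Delta_k=\langle g^k,e^k\rangle .$$

The following estimate is the analogue of (1).

**Proposition 2** *If $\hat F_D^k$ is monotone with modulus $c\ge0$, then*

$$c\|e^k\|^2\ \le\ -\Delta_k\ \le\ \|g^k\|\,\|v_S^{k+1}-v_S^j\|,\qquad j=0,\dots,k. \tag{13}$$

*Proof* By (7) and (11), $e_w^k=-A^\top e_\mu^k$. Substituting this, and then using (8) and $\mu_M^k\ge0$, we get

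$$\langle h^k,e^k\rangle=\langle s^k,e_\mu^k\rangle=-\langle s^k,\mu_M^k\rangle\le0 .$$

Monotonicity at the two points (9), followed by (12), now gives

$$c\|e^k\|^2\le\langle h^k-g^k,e^k\rangle\le-\Delta_k=\langle g^k,v_M^k-v_S^{k+1}\rangle\le\langle g^k,v_S^j-v_S^{k+1}\rangle .$$

The Cauchy–Schwarz inequality completes the proof. □

**Theorem 1 (Luna, Sagastizábal and Solodov [10, Theorem 1])** *Let $F$ and $G$ be outer semicontinuous, and consider sequences generated by Algorithm 1.*

1. *Assume that $\{\mu_S^{k+1}\}$, $\{z_S^{k+1}\}$, $\{z_M^k\}$ and $\{\theta_M^k\}$ are bounded and that the matrices $R_k$ are uniformly positive definite. Then $\{v_S^{k+1}\}$ and $\{v_M^k\}$ are bounded.*
2. *In addition to the hypotheses of item 1, assume that $\{x_M^k\}$ is bounded and that every $\hat F_D^k$ is monotone. Then $\Delta_k\to0$. If the mappings $\hat F_D^k$ are uniformly strongly monotone, then also*
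$$\|v_S^{k+1}-v_M^k\|\to0. \tag{14}$$
3. *Assume that (14) holds, that $\{P_k\}$, $\{Q_k\}$, $\{R_k\}$, $\{v_S^{k+1}\}$ and $\{(x_S^{k+1},z_S^{k+1})\}$ are bounded, and that $\{F_k^{-1}\}$ and $\{G_k^{-1}\}$ are equicontinuous on compact sets. Then each cluster point of $\{(x_S^{k+1},z_S^{k+1})\}$ solves (4).*

*Proof* 1. By (7) and (11), a bound on $\{\mu_S^{k+1}\}$ bounds $\{w_S^{k+1}\}$ and $\{v_M^k\}$. The remaining component $\zeta_S^{k+1}=\zeta_M^k+e_\zeta^k$ is bounded because, by (6),

$$r\|e_\zeta^k\|\le\|R_ke_\zeta^k\|=\|z_M^k+\theta_M^k-z_S^{k+1}\|,$$

where $r>0$ is the constant of uniform positive definiteness.

2\. The hypotheses give $L>0$ with $\|g^k\|\le L$ for all $k$. Fix $\varepsilon>0$. If $\Delta_k<-\varepsilon$, then by (13) the point $v_S^{k+1}$ is farther than $\varepsilon/L$ from all its predecessors. The sequence $\{v_S^{k+1}\}$ is bounded by item 1, so it has only finitely many such terms. Thus, for all large $k$,

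$$0\le c\|e^k\|^2\le-\Delta_k\le\varepsilon ,$$

where $c\ge0$ is a common modulus of the mappings $\hat F_D^k$. This proves $\Delta_k\to0$, and also (14) when $c>0$.

3\. Let $(\bar x,\bar z)$ be a cluster point. Choose a subsequence along which $(x_S^{k+1},z_S^{k+1},\mu_S^{k+1})\to(\bar x,\bar z,\bar\mu)$ for some $\bar\mu$. All limits below are taken along it. By (6),

$$s^k=d-Ax_S^{k+1}-Bz_S^{k+1}-BR_ke_\zeta^k+H_ke_\mu^k .$$

Since $e^k\to0$ and the matrices are bounded, the limit of (8) is

$$0\le\bar\mu\perp d-A\bar x-B\bar z\ge0. \tag{15}$$

By (7), (11) and (14), both $w_S^{k+1}$ and $w_M^k$ tend to $-A^\top\bar\mu$. As $x_S^{k+1}\in F_k^{-1}(w_S^{k+1})$, equicontinuity provides points $\hat x^k\in F_k^{-1}(w_M^k)$ with $\hat x^k-x_S^{k+1}\to0$. By (5), $(\hat x^k,w_M^k)$ lies in the graph of $F$, which is closed. Hence $-A^\top\bar\mu\in F(\bar x)$.

Likewise, $\zeta_M^k$ and $\zeta_S^{k+1}$ tend to $-B^\top\bar\mu$ by (11) and (14), and $z_S^{k+1}\in G_k^{-1}(\zeta_S^{k+1})$ by (6). The same argument gives $-B^\top\bar\mu\in G(\bar z)$.

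These two inclusions and (15) are the KKT conditions (2) for problem (4). By (3), $(\bar x,\bar z)$ is a solution. □

The proof of item 2 can be made quantitative by the volume comparison used in [11].

**Corollary 1** *Under the hypotheses of item 2 of Theorem 1, let $L>0$ and $\rho$ satisfy $\|g^k\|\le L$ and $\|v_S^{k+1}\|\le\rho$ for all $k$. Then, for each $\varepsilon>0$, at most $(1+2L\rho/\varepsilon)^{m+p}$ iterations have $|\Delta_k|>\varepsilon$.*

*Proof* The points $v_S^{k+1}$ produced at those iterations are pairwise more than $\varepsilon/L$ apart. They lie in the subspace $\{v:w=-A^\top\mu\}$, of dimension $m+p$. Within that subspace, the balls of radius $\varepsilon/(2L)$ around them are disjoint and contained in the ball of radius $\rho+\varepsilon/(2L)$ around the origin. Comparing volumes gives the bound. □

## 6 Concluding remarks

Duality explains how the method of [10] was constructed, but its convergence follows from the estimate (13) and a limit in (8). The direct proof also shows where each hypothesis acts. Monotonicity is used at just one pair of points per iteration. Outer semicontinuity and equicontinuity enter only in item 3. In that item, boundedness of $\{(x_S^{k+1},z_S^{k+1})\}$ serves only to ensure that cluster points exist, and the limit $\bar\mu$ is a Lagrange multiplier for the solution obtained.

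As in the original theorem, boundedness of the iterates is assumed and all cuts are kept in the master program. The constants in Corollary 1 depend on those assumed bounds, and we do not claim that the count is sharp.

## References

1. Benders, J.F.: Partitioning procedures for solving mixed-variables programming problems. Numer. Math. **4**, 238–252 (1962)
2. Fang, K., Yang, H., Byeon, G., Wang, J.: GPU-accelerated Benders decomposition with optimal transport subproblems. arXiv:2612.32874 (2026)
3. Fuller, J.D., Chung, W.: Dantzig–Wolfe decomposition of variational inequalities. Comput. Econ. **25**(4), 303–326 (2005)
4. Fuller, J.D., Chung, W.: Benders decomposition for a class of variational inequalities. European J. Oper. Res. **185**(1), 76–91 (2008)
5. Jardim, M., Sagastizábal, C., Solodov, M.: A Dantzig–Wolfe decomposition method for quasi-variational inequalities. arXiv:2505.08108 (2025)
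6. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. **8**(4), 703–712 (1960)
7. Larsson, T., Migdalas, A., Patriksson, M.: A generic column generation principle: derivation and convergence analysis. Oper. Res. Int. J. **15**, 163–198 (2015)
8. Lawphongpanich, S., Hearn, D.W.: Benders decomposition for variational inequalities. Math. Program. **48**, 231–247 (1990)
9. Luna, J.P., Sagastizábal, C., Solodov, M.: A class of Dantzig–Wolfe type decomposition methods for variational inequality problems. Math. Program. **143**, 177–209 (2014)
10. Luna, J.P., Sagastizábal, C., Solodov, M.: A class of Benders decomposition methods for variational inequalities. Comput. Optim. Appl. **76**, 935–959 (2020). Statement and equation numbers refer to the manuscript revised on September 16, 2019
11. Mutapcic, A., Boyd, S.: Cutting-set methods for robust convex optimization with pessimizing oracles. Optim. Methods Softw. **24**(3), 381–406 (2009)
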